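# An accelerated proximal algorithm with a gradient-only non-monotone stepsize strategy for nonsmooth and convex minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Wang and Liu replaced the backtracking in FISTA by a non-monotone stepsize strategy (NMS) that uses only gradients, with growth limited by a summable control series. We show that their algorithm cannot drop this limitation, and we construct an algorithm that does not need it.

Suppose the gradient is $L$-Lipschitz, the initial stepsize is at least $1/L$, and the control sequence is prescribed and bounded. Let $M/L$ be the initial stepsize times the product of all growth factors. Then the worst-case constant in the $O(1/k^2)$ bound for FISTA with NMS is $\exp(\Theta(\log^2M))$ for large $M$, and it is infinite if the control series diverges.

The new algorithm uses one gradient and one proximal step per iteration, with no function values and no line search, and its stepsize may double at every iteration. For convex composite problems with locally Lipschitz gradient, its iterates converge and its error is $O\big((\sum_{i\le k}\sqrt{\lambda_i})^{-2}\big)$. Here $\lambda_i=\min\{\frac54\lambda_{i-1},1/L_i\}$ and $L_i$ is a Barzilai–Borwein curvature estimate, so the rate is at least $O(1/k^2)$. Given a target accuracy, the algorithm has optimal complexity for Hölder continuous gradients, up to an additive logarithm. A restarted version, which adds one tested step per restart, converges at the accelerated linear rate under a Lipschitz gradient and quadratic growth, without knowing either constant.

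**Keywords** FISTA · Non-monotone stepsize · Line-search-free method · Barzilai–Borwein stepsize · Worst-case complexity · Convex optimization

**Mathematics Subject Classification** 65K10 · 90C06 · 90C25 · 90C60

## 1 Introduction

This paper concerns the composite problem

$$\text{(P)}\qquad \min_{x\in\mathbb R^n}F(x)=f(x)+g(x)$$

under three standing assumptions.

(A) $g:\mathbb R^n\to\,]-\infty,+\infty]$ is proper, convex and lower semi-continuous, and its proximal operator is available.

(B) $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable. Any further smoothness is stated where it is used.

(C) The set $X^*=\arg\min F$ is nonempty. We write $F^*=\min F$.

Let $p_{\lambda g}(y)=\operatorname{prox}_{\lambda g}(y-\lambda\nabla f(y))$ and $D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. For $p=p_{\lambda g}(y)$ and every $x$, convexity gives

$$F(p)\le F(x)+\tfrac1\lambda\langle y-p,p-x\rangle+D(p,y).\tag{1}$$

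When $\nabla f$ is $L$-Lipschitz, FISTA [4] solves (P) at the rate $O(1/k^2)$ with stepsize $1/L$. The non-monotone backtracking of Scheinberg, Goldfarb and Bai [20] lets the stepsizes $\lambda_i$ grow geometrically when the local curvature is small, and it yields

$$F(x_k)-F^*\le\frac{2\|x_0-x^*\|^2}{\big(\sum_{i\le k}\sqrt{\lambda_i}\big)^2},\qquad x^*\in X^*.\tag{2}$$

This requires repeated trial steps and a test on differences of function values, which is unreliable at high accuracy.

Liu, Wang and Liu [13] avoided both drawbacks. Their strategy NMS computes each stepsize from gradients by a formula and never repeats a step. However, the growth factors $1+E_k$ must satisfy $\sum E_k<\infty$, the gradient must be globally Lipschitz, and the constant in their $O(1/k^2)$ bound is not estimated. This leaves the question behind their work open: *can an explicit stepsize, computed from gradients alone, deliver a bound like (2)?*

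Without acceleration, explicit gradient-only stepsizes are well understood [11, 15, 16]. The accelerated variant proposed in [15] is a heuristic. The accelerated methods that have guarantees each give up part of the goal:

- AC-FGM [12] and AdaNAG [21] need no line search, but their curvature estimates use values of $f$, and their guarantees do not cover geometric growth of the stepsize. AdaNAG and the method of [22] treat $g=0$.
- Accelerated GRAAL [6], the closest work to ours, allows geometric growth. It treats $g=0$ and uses values of $f$.
- Methods of AdaGrad type [9, 23] need no values, but their stepsize scale cannot recover after a decrease.
- Backtracking can be run with a gradient test [5], at the price of rejected trials. The recent method of [10] adapts to both smoothness and growth, using values and a search.

We first show that NMS itself does not answer the question. In the setting of Theorem 2.1, its worst-case constant is quasi-polynomial in the largest permitted stepsize, and it is infinite when $\sum E_k=\infty$.

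Our main result answers the question affirmatively. For locally Lipschitz $\nabla f$, Algorithm 2 satisfies a bound of the form (2), with a larger absolute constant and an additional term from the first step, and its iterates converge (Theorem 3.2). It uses one gradient per iteration, evaluates neither $f$ nor $g$, and rejects nothing. To our knowledge, no accelerated method with these properties was known, even for $g=0$. We also treat Hölder continuous gradients (Theorem 3.3) and, by restarting, the error bound condition of [13] (Theorem 4.1).

The main obstacle is the following. The usual analysis of acceleration draws on the one-sided quantity $D(y_{k-1},y_k)$ at consecutive query points. Gradients reveal only the sum $D(y_{k-1},y_k)+D(y_k,y_{k-1})$, of which the first term may be an arbitrarily small part. We recover the second term through a gradient correction whose coefficient changes sign after a sharp drop of the stepsize (Lemma 3.1).

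Several other ingredients are borrowed. Gradient corrections appear in Hessian-driven damping [2] and in reflected splitting [17]. The averaged proximal center comes from [12, 14]. The use of a predicted and a corrected weight, and the shape of the stepsize rule, come from [6]. The tolerance used for Hölder gradients follows [12, 19].

Section 2 determines the worst case of NMS. Section 3 presents and analyzes the new algorithm, Section 4 treats restarting, and Section 5 concludes. We write $s_+=\max\{s,0\}$ and $\log^+s=(\log s)_+$.

## 2 The non-monotone stepsize strategy with a control series

We recall the algorithm of [13], with the parameter range for general $f$.

> **Algorithm 1** FISTA_NMS
>
> **Step 0.** Take $y_1=x_0$, $t_1=1$, $\lambda_1>0$, $0<\mu_1<\mu_0\le\frac12$ and numbers $E_k\ge0$.
>
> **Step k.** Compute $x_k=p_{\lambda_kg}(y_k)$ and $s_k=\langle\nabla f(x_k)-\nabla f(y_k),x_k-y_k\rangle$.
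>
> If $\lambda_ks_k>\mu_0\|x_k-y_k\|^2$ (the test fails), set $\lambda_{k+1}=\mu_1\|x_k-y_k\|^2/s_k$. Otherwise set $\lambda_{k+1}=(1+E_k)\lambda_k$. Then put
> $$t_{k+1}=\frac{1+\sqrt{1+4(\lambda_k/\lambda_{k+1})t_k^2}}2,\qquad y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1}).$$

In this section $\nabla f$ is $L$-Lipschitz, $\lambda_1\ge1/L$, and $\{E_k\}$ is prescribed and bounded by $\bar E$. Put

$$\theta=\max\{1+\bar E,3/\mu_1\}>6,\qquad M=L\lambda_1\prod_{k\ge1}(1+E_k)\in[1,+\infty].$$

Then $\mu_1/L\le\lambda_k\le M/L$ and $\lambda_{k+1}\le\theta\lambda_k$.

Let $A_0=0$, $z_0=x_0$, $a_k=\lambda_kt_k$, $A_k=\lambda_kt_k^2$ and $z_k=x_{k-1}+t_k(x_k-x_{k-1})$. Then $A_k=A_{k-1}+a_k$ and

$$\begin{gathered}t_ky_k=(t_k-1)x_{k-1}+z_{k-1},\qquad A_kx_k=\sum_{i=1}^ka_iz_i,\\ z_k\in z_{k-1}-a_k\big(\nabla f(y_k)+\partial g(x_k)\big).\end{gathered}\tag{3}$$

Since $a_k=\sqrt{\lambda_kA_k}$, we also have, for $k\ge1$,

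$$\tfrac12\sqrt{\lambda_k}\le\sqrt{A_k}-\sqrt{A_{k-1}}\le\sqrt{\lambda_k},\qquad A_{k+1}\le\theta^2A_k.\tag{4}$$

For $x^*\in X^*$ let $U_k=A_k(F(x_k)-F^*)+\frac12\|z_k-x^*\|^2$. Adding (1) at $x=x_{k-1}$ and $x=x^*$, with weights $A_{k-1}$ and $a_k$, gives the standard inequality

$$U_k\le U_{k-1}+A_k\Big(D(x_k,y_k)-\frac{\|x_k-y_k\|^2}{2\lambda_k}\Big).\tag{5}$$

It holds for arbitrary positive stepsizes.

The next lemma exploits the fact that a far too long step across a sharp bend of $f$ registers as only a mild failure of the test.

**Lemma 2.1** *Let $K\ge3$, $\Lambda=\lambda_1\prod_{i<K}(1+E_i)$ and $B=L\Lambda/4$. Suppose that $m=\lfloor\log B/(10\log\theta)\rfloor\ge3$, and put $P=\theta^m$. There is a problem in $\mathbb R^{m+1}$ with $L$-Lipschitz $\nabla f$, $F^*=0$ and $\operatorname{dist}(x_0,X^*)\le3$ such that*

$$\min_{k\le N}F(x_k)\ge\delta,\qquad F(x_N)\ge\frac{\delta Z}8,\qquad \delta A_N\ge\frac Z{2\theta^2}$$

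*for some $N\ge K$, $\delta\ge(2P^2K^2\Lambda)^{-1}$ and $Z\ge P^{3m-3}$.*

*Proof* Denote coordinates by superscripts $0,\dots,m$ and unit vectors by $\mathbf e_j$. For $i<K$, let $a_i,A_i$ be the values obtained when all tests before iteration $K$ pass. Put

$$\eta=(4\theta BP)^{-1/2},\qquad\delta=\frac1{2P^2A_{K-1}},\qquad b=\frac\delta{A_{K-1}}\sum_{i<K}a_iA_i\le\frac12 .$$

The stated bound on $\delta$ follows from (4). Define $\ell_1(x)=\eta(x^0-b)-x^1$ and $\ell_j(x)=\eta x^{j-1}-x^j$ for $2\le j\le m$. Take $x_0=0$ and

$$f(x)=\frac L8\sum_{j=1}^m\ell_j(x)_+^2,\qquad g(x)=\delta|x^0-2|+\delta(x^m-1)_+ .$$

The gradient of $f$ has Lipschitz constant at most $\frac L4(1+\eta)^2\le L$. The point with $x^0=2$ and $x^j=\eta^j(2-b)$ for $j\ge1$ has value zero and norm at most 3. By (3), $z_k^0\le\delta A_k$ and $x_k^0\le\delta A_k$ for all $k$.

*The first $K-1$ iterations.* For $k<K$, induction gives $z_k=\delta A_k\mathbf e_0$ and $y_k^0\le x_k^0\le x_{K-1}^0=b$. Thus $\nabla f$ vanishes at $x_k$ and $y_k$, the tests pass, and $\lambda_K=\Lambda$. The weights $a_i$ increase during this phase, so

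$$Z_0:=z^0_{K-1}-b=\frac{\delta\big(A_{K-1}^2-\sum_{i<K}a_i^2\big)}{2A_{K-1}}\ge\frac{\delta A_{K-2}}2\ge P^{-3}.$$

*The amplification.* Let $k_j=K+j-1$. We prove two claims by induction on $k$:

- $\ell_j(y_k)>0$ exactly when $k=k_j$;
- $\lambda_k\ge\lambda_{k-1}/\theta$ for $K\le k\le k_m$.

The induction runs as long as $k\le k_m$ or $\delta A_k\le Z_m/2$, where $Z_m$ is defined below.

At $k=k_j$, the induction hypothesis and (4) give

$$B/P\le L\lambda_k/4\le BP,\qquad t_k\le\theta t_{k-1},\qquad\delta A_k\le\tfrac12 .$$

Coordinates $j,\dots,m$ are still zero, so $\ell_i(y_k)=0$ for $i>j$. Put $h_j=t_k\ell_j(y_k)$ and $Z_j=\frac14L\lambda_kh_j$. In iteration $k_j$, the gradient adds $Z_j(\mathbf e_j-\eta\mathbf e_{j-1})$ to $z$.

By (3), $h_1=\eta Z_0$. For $j\ge2$ we have $z_{k-1}^{j-1}=Z_{j-1}$ and $x_{k-1}^{j-1}=Z_{j-1}/t_{k-1}$. In both cases $\eta Z_{j-1}\le h_j\le2\theta\eta Z_{j-1}$. Since $B\ge P^{10}$ and $P\ge4\theta$, it follows that

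$$Z_j\ge P^3Z_{j-1},\qquad\eta Z_j\le\tfrac12Z_{j-1},\qquad Z_1\ge20\eta.\tag{6}$$

For $j<m$, coordinate $j$ of $z$ therefore receives $Z_j$ once and then loses at most half of it. Coordinate $m$ receives $Z_m$ and loses at most $\delta A_k$. Hence

$$Z_j/2\le z_k^j\le Z_j\qquad(1\le j\le m,\ k\ge k_j).$$

Also $x_K^0,z_K^0\in[0,\frac12]$. After iteration $K$, coordinate 0 follows FISTA for the function $\delta|\cdot-2|$ with zero smooth part. So (5) gives $\frac12(z_k^0-2)^2\le2\delta A_K+2\le3$, and $z_k^0\le5$. Together with (6), these bounds give $\ell_j(z_k)\le-Z_j/4$ for $k\ge k_j$.

At $k=k_j$ we have $\ell_j(z_{k-1})\ge0$ and $Z_j\ge4h_j$, so

$$t_k\ell_j(x_k)=h_j-\ell_j(z_{k-1})+\ell_j(z_k)\le0 .$$

All later $x_k$ and $y_k$ are convex combinations of $x_{k_j}$ and of points $z_i$ with $i\ge k_j$. Thus $\ell_j$ remains nonpositive at them.

It remains to bound the next stepsize. Let $k=k_j$ with $j<m$, and put $d=x_k-y_k$. Then $d^j=\frac14L\lambda_k\ell_j(y_k)$. Only $\ell_j$ and $\ell_{j+1}$ contribute to $s_k$, and

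$$\lambda_ks_k\le\tfrac14L\lambda_k\big(2\ell_j(y_k)\|d\|+\eta^2(d^j)^2\big)\le3\|d\|^2 .$$

Whatever the outcome of the test, $\lambda_{k+1}\ge\mu_1\lambda_k/3\ge\lambda_k/\theta$. This completes the induction.

*The function values.* Let $Z=Z_m\ge P^{3m-3}$, and let $N$ be the last index with $\delta A_N\le Z/2$. By (4), $\delta A_N\ge Z/(2\theta^2)>1$.

If $\delta A_k\le1$, then $x_k^0\le1$ and $F(x_k)\ge\delta$. If $\delta A_k>1$ and $k\le N$, then $A_k\ge2A_{k_m}$. In that case (3) gives $x_k^m\ge Z/4$, so $F(x_k)\ge\delta Z/8\ge\delta$. □

For fixed $L$ and fixed parameters of Algorithm 1, define

$$\mathcal K=\sup\frac{k^2(F(x_k)-F^*)}{L\operatorname{dist}(x_0,X^*)^2}.$$

The supremum is over all $k\ge1$, all dimensions, all problems with $L$-Lipschitz $\nabla f$, and all $x_0\notin X^*$.

**Theorem 2.1** *Let $\lambda_1\ge1/L$ and let $\{E_k\}\subset[0,\bar E]$ be prescribed. There are constants $c,C,M_0>0$, depending only on $\mu_0,\mu_1,\bar E$, with the following properties.*

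*(a) If $M_0\le M<\infty$, then $\exp(c\log^2M)\le\mathcal K\le\exp(C\log^2M)$. The lower bound persists if $F(x_k)$ is replaced by $\min_{i\le k}F(x_i)$.*

*(b) If $\sum E_k=\infty$, then $\mathcal K=\infty$.*

*Proof* For the lower bound in (a), choose $K\ge3$ with $L\Lambda\ge M/2$ in Lemma 2.1. Since $A_N\le N^2M/L$,

$$\frac{N^2\min_{k\le N}F(x_k)}{9L}\ge\frac{\delta A_N}{9M}\ge\frac{\theta^{3m(m-1)}}{18\theta^2M}.$$

Here $m$ is of order $\log M$, which proves the bound.

For (b), the lemma and $B<\theta^{10}P^{10}$ give

$$\mathcal K\ge\frac Z{576P^2B}\ge\frac{\theta^{3m^2-15m-10}}{576}.$$

If $\sum E_k=\infty$, then $m\to\infty$ as $K\to\infty$.

We turn to the upper bound. A failed test multiplies the stepsize by less than $\mu_1/\mu_0$, so at most $\log(M/\mu_1)/\log(\mu_0/\mu_1)$ tests fail. At a passed test, $D(x_k,y_k)\le s_k$ and (5) give $U_k\le U_{k-1}$. At a failed test,

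$$U_k\le U_{k-1}+\tfrac M2t_k^2\|x_k-y_k\|^2 .$$

Let $W=\max_{i<k}U_i$. The map $p_{\lambda_kg}$ is $(1+M)$-Lipschitz. By [13, Lemma 3.9], $\|p_{\lambda g}(x)-x\|\le\max\{1,\lambda L\}\|p_{g/L}(x)-x\|$. By (1), $\frac L2\|p_{g/L}(x)-x\|^2\le F(x)-F^*$. Hence, for $k\ge2$,

$$\begin{aligned}t_k\|x_k-y_k\|&\le(2+M)\|z_{k-1}-x_{k-1}\|+Mt_k\sqrt{2(F(x_{k-1})-F^*)/L}\\&\le\Big(2(2+M)+\frac{M\theta}{\sqrt{\mu_1}}\Big)\sqrt{2W}.\end{aligned}$$

For $k=1$, directly $\|x_1-y_1\|\le(2+M)\|x_0-x^*\|$. Each failure therefore multiplies the running maximum of $U$ by $O(M^3)$, and there are $O(\log M)$ failures. Since $A_k\ge\mu_1k^2/(4L)$, the upper bound follows. □

**Remark 2.1** The theorem concerns bounds that are uniform over problems. It is consistent with the asymptotic results of [13], whose constants depend on the problem.

## 3 Accelerated algorithm with a gradient-only non-monotone stepsize

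In Algorithm 1, a stepsize is fixed before the gradient that it multiplies is known. The algorithm below forms its query point with the predicted weight $2a_{k-1}$, and chooses the actual weight $a_k$ after seeing the gradient. As in Section 2, $a_k^2/A_k$ plays the role of the FISTA stepsize. The tolerance $\varepsilon$ is zero except in Section 3.3.

> **Algorithm 2** APG_GNMS
>
> **Step 0.** Take $x_0$ with $\partial g(x_0)\neq\emptyset$, $a_0>0$ and $\varepsilon\ge0$. Set $y_0=z_0=w_0=x_0$, $A_0=a_0$, $c_0=\beta_0=0$ and $\Delta_0=0$. Compute $z_1,w_1$ by (9).
>
> **Step k.** Compute
> $$y_k=\frac{A_{k-1}x_{k-1}+2a_{k-1}z_k}{A_{k-1}+2a_{k-1}},\qquad\Delta_k=\nabla f(y_k)-\nabla f(y_{k-1}),\qquad N_k=\max\{2a_{k-1},c_{k-1}\},$$
> $$L_k=\frac{\|\Delta_k\|^2}{\langle\Delta_k,y_k-y_{k-1}\rangle+\varepsilon N_k/A_{k-1}},\qquad a_k=\min\Big\{2a_{k-1},\frac{A_{k-1}}{14N_kL_k}\Big\}.\tag{7}$$
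> Set $A_k=A_{k-1}+a_k$, $c_k=2a_{k-1}-a_k$ and
> $$\beta_k=\frac{2a_{k-1}-c_{k-1}}{4N_k},\qquad x_k=\frac{A_{k-1}x_{k-1}+a_kz_k}{A_k},\tag{8}$$
> $$z_{k+1}=\operatorname{prox}_{a_kg}\big(w_k-a_k(\nabla f(y_k)+\beta_k\Delta_k)\big),\qquad w_{k+1}=\tfrac34w_k+\tfrac14z_{k+1}.\tag{9}$$

If $\Delta_k=0$, we take $L_k=0$ and $a_k=2a_{k-1}$. If $\Delta_k\neq0$, then $y_k$ does not minimize $D(\cdot,y_{k-1})$, so $\langle\Delta_k,y_k-y_{k-1}\rangle\ge D(y_k,y_{k-1})>0$. Thus every $a_k$ is positive, and $A_k\le3A_{k-1}$. For $\varepsilon=0$, the number $1/L_k$ is the short Barzilai–Borwein stepsize [3].

**Notation 3.1** Fix $x\in\operatorname{dom}g$ and put

$$\begin{gathered}D_k=D(x,y_k),\qquad q_k=\nabla f(y_k)+\beta_k\Delta_k,\qquad n_k=a_k\Delta_k,\\ e_k=z_{k+1}-w_k,\qquad u_k=z_k-z_{k-1},\qquad\rho_k=\frac{a_k}{a_{k-1}},\qquad\chi_k=\frac{c_{k-1}}{4N_k}.\end{gathered}$$

Fix also $\psi_0\in\partial F(x_0)$ and let $R(x)^2=\|x_0-x\|^2+\frac14a_0^2\|\psi_0\|^2$.

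For $k\ge1$ these quantities satisfy

$$e_k=u_{k+1}+\tfrac34e_{k-1},\qquad|\beta_k|\le\tfrac14,\qquad\beta_k+\chi_k\le\tfrac14,\qquad\rho_k+4\chi_{k+1}\le2.\tag{10}$$

The last inequality holds because $0<\rho_k\le2$ and $4\chi_{k+1}=\min\{1,(2-\rho_k)/(2\rho_k)\}$.

### 3.1 The energy inequality

This subsection uses only (A) and (B). The first lemma is the reason that no function values are needed.

**Lemma 3.1** *For every $k\ge1$,*

$$a_k\beta_k\langle\Delta_k,z_k-x\rangle\ge a_k\beta_k(D_k-D_{k-1})-\chi_k\langle n_k,u_k\rangle+\tfrac72\|n_k\|^2-\tfrac14\varepsilon a_k .$$

*Proof* Put $\hat A_k=A_k+c_k$ and $\sigma_k=\hat A_k-\hat A_{k-1}=2a_{k-1}-c_{k-1}$. We have $\hat A_ky_k=A_kx_k+c_kz_k$ for $k\ge0$, and this equals $A_{k-1}x_{k-1}+2a_{k-1}z_k$ for $k\ge1$. Subtracting consecutive identities gives

$$\sigma_k(z_k-x)+c_{k-1}u_k=\hat A_k(y_k-x)-\hat A_{k-1}(y_{k-1}-x).$$

From the definition of $D$,

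$$\begin{aligned}\langle\Delta_k,y_k-x\rangle&=D_k-D_{k-1}+D(y_k,y_{k-1}),\\ \langle\Delta_k,y_{k-1}-x\rangle&=D_k-D_{k-1}-D(y_{k-1},y_k).\end{aligned}$$

Consequently,

$$\sigma_k\langle\Delta_k,z_k-x\rangle+c_{k-1}\langle\Delta_k,u_k\rangle=\sigma_k(D_k-D_{k-1})+\hat A_kD(y_k,y_{k-1})+\hat A_{k-1}D(y_{k-1},y_k).$$

Both $\hat A_k$ and $\hat A_{k-1}$ are at least $A_{k-1}$. So the last two terms sum to at least $A_{k-1}\langle\Delta_k,y_k-y_{k-1}\rangle$, which by (7) is at least $14N_ka_k\|\Delta_k\|^2-\varepsilon N_k$. Multiplying by $a_k/(4N_k)$ finishes the proof. □

**Lemma 3.2** *Let $\Phi_k=A_k(F(x_k)-F(x))+2\|w_{k+1}-x\|^2$. For every $k\ge1$,*

$$\begin{aligned}\Phi_k-\Phi_{k-1}\le{}&-a_kD_k-a_k\beta_k\langle\Delta_k,z_k-x\rangle-\tfrac78\|e_k\|^2\\&+\rho_k\langle e_{k-1},u_{k+1}\rangle-a_k\langle q_k-q_{k-1},u_{k+1}\rangle .\end{aligned}$$

*Proof* With $\omega=\rho_k/2\in\,]0,1]$ we have $A_kx_k=(1-\omega)A_{k-1}x_{k-1}+\omega\hat A_ky_k$. Also $A_{k-1}(y_k-x_{k-1})=2a_{k-1}(z_k-y_k)$. Convexity of $f$ gives

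$$\begin{aligned}A_kf(x_k)-A_{k-1}f(x_{k-1})&\le\omega A_{k-1}\big(f(y_k)-f(x_{k-1})\big)+a_kf(y_k)\\&\le a_k\big(f(y_k)+\langle\nabla f(y_k),z_k-y_k\rangle\big)\\&=a_k\big(f(x)-D_k+\langle\nabla f(y_k),z_k-x\rangle\big).\end{aligned}$$

Convexity of $g$ gives $A_kg(x_k)-A_{k-1}g(x_{k-1})\le a_kg(z_k)$.

By (9), $-e_k/a_k-q_k\in\partial g(z_{k+1})$ and $w_{k+1}=w_k+e_k/4$. Hence, for all $k\ge0$,

$$\begin{aligned}a_k\big(\langle q_k,z_{k+1}-x\rangle+g(z_{k+1})-g(x)\big)&\le-\langle e_k,z_{k+1}-x\rangle\\&=2\|w_k-x\|^2-2\|w_{k+1}-x\|^2-\tfrac78\|e_k\|^2.\end{aligned}\tag{11}$$

The same inclusion at index $k-1$ gives

$$a_k\big(g(z_k)-g(z_{k+1})\big)\le\rho_k\langle e_{k-1},u_{k+1}\rangle+a_k\langle q_{k-1},u_{k+1}\rangle .$$

Add these four inequalities and substitute $\nabla f(y_k)=q_k-\beta_k\Delta_k$. □

Define

$$B_k=4|\beta_k|\|n_k\|^2+\tfrac18\chi_{k+1}\|u_{k+1}\|^2,\qquad V_k(x)=\Phi_k+\tfrac5{24}\|e_k\|^2+\tfrac12a_kD_k+B_k .$$

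**Theorem 3.1** *For every $x\in\operatorname{dom}g$ we have $V_0(x)\le2R(x)^2$ and*

$$V_k(x)+\tfrac14a_kD_k+\tfrac1{120}\|e_{k-1}\|^2\le V_{k-1}(x)+\tfrac14\varepsilon a_k\qquad(k\ge1).\tag{12}$$

*In particular, for all $k\ge0$,*

$$A_k(F(x_k)-F(x))+2\|w_{k+1}-x\|^2+\tfrac5{24}\|e_k\|^2\le2R(x)^2+\tfrac14\varepsilon A_k.\tag{13}$$

*Proof* Note that $a_k(q_k-q_{k-1})=(1+\beta_k)n_k-\rho_k\beta_{k-1}n_{k-1}$. Lemmas 3.1 and 3.2 then give

$$\begin{aligned}\Phi_k-\Phi_{k-1}\le{}&-a_k(1+\beta_k)D_k+a_k\beta_kD_{k-1}-\tfrac78\|e_k\|^2+\rho_k\langle e_{k-1},u_{k+1}\rangle\\&-\tfrac72\|n_k\|^2+S_k+\tfrac14\varepsilon a_k,\end{aligned}\tag{14}$$

where

$$S_k=\chi_k\langle n_k,u_k\rangle-(1+\beta_k)\langle n_k,u_{k+1}\rangle+\rho_k\beta_{k-1}\langle n_{k-1},u_{k+1}\rangle .$$

Apply $|\langle n,u\rangle|\le2\|n\|^2+\frac18\|u\|^2$ to each of the three terms. By (10),

$$\chi_k+1+\beta_k+2|\beta_k|\le\tfrac74,\qquad1+\beta_k+\rho_k|\beta_{k-1}|+\chi_{k+1}\le\tfrac74 .$$

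Therefore

$$S_k\le\tfrac72\|n_k\|^2+\tfrac7{32}\|u_{k+1}\|^2+B_{k-1}-B_k.\tag{15}$$

Next, use $e_k=u_{k+1}+\frac34e_{k-1}$ and $|\rho_k-1|\le1$ to obtain

$$\begin{aligned}&-\tfrac23\|e_k\|^2+\rho_k\langle e_{k-1},u_{k+1}\rangle+\tfrac7{32}\|u_{k+1}\|^2\\&\qquad=-\tfrac{43}{96}\|u_{k+1}\|^2+(\rho_k-1)\langle e_{k-1},u_{k+1}\rangle-\tfrac38\|e_{k-1}\|^2\\&\qquad\le\big(\tfrac{24}{43}-\tfrac38\big)\|e_{k-1}\|^2\le\tfrac15\|e_{k-1}\|^2.\end{aligned}\tag{16}$$

Finally, $1+\beta_k\ge\frac34$ and $a_k\beta_k\le\frac12a_{k-1}$. Inserting (15) and (16) in (14) proves (12), because $\frac78-\frac23=\frac5{24}$ and $\frac5{24}-\frac15=\frac1{120}$.

For the initial value, we have $B_0=0$ and

$$F(x_0)-F(x)+D_0=\langle q_0,x_0-x\rangle+g(x_0)-g(x),\qquad\langle q_0,x_0-z_1\rangle+g(x_0)-g(z_1)\le\|\psi_0\|\|e_0\|.$$

Together with (11) at $k=0$, these give

$$V_0(x)\le2\|x_0-x\|^2-\tfrac23\|e_0\|^2+a_0\|\psi_0\|\|e_0\|\le2R(x)^2 .$$

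Summing (12) gives (13). □

### 3.2 Convergence results for locally Lipschitz gradients

By (13), the rate depends only on the growth of $A_k$. Call an index $j\ge1$ *limited* if $a_j<2a_{j-1}$. A single weight can be very small, but the next lemma shows that the preceding weights compensate for it.

**Lemma 3.3** *Let $\lambda_0,\dots,\lambda_k>0$ satisfy $\lambda_0\le a_0$ and $\lambda_i\le\frac54\lambda_{i-1}$. Suppose that $\lambda_jL_j\le1$ for every limited $j\le k$. Then*

$$\Big(\sum_{i=0}^k\sqrt{\lambda_i}\Big)^2\le5000A_k .$$

*Proof* Put $h_i=a_i/\sqrt{A_i}$, with $a_{-1}=h_{-1}=A_{-1}=0$, and let $H=\sum_{i=0}^kh_i$. Since $h_i\le2(\sqrt{A_i}-\sqrt{A_{i-1}})$, we have $H\le2\sqrt{A_k}$.

For a limited $j$, the bounds $N_j\le2(a_{j-1}+a_{j-2})$ and $A_j\le3A_{j-1}$ give

$$\lambda_j\le\frac1{L_j}=\frac{14a_jN_j}{A_{j-1}}\le h_jb_j,\qquad b_j:=49(h_{j-1}+h_{j-2}).$$

The inequality $\lambda_j\le h_jb_j$ also holds for $j=0$, with $b_0:=h_0$. The numbers $b_j$ sum to at most $99H$.

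Given $i$, let $j=j(i)\le i$ be the last index that is limited or zero. Then $a_i=2^{i-j}a_j$ and $A_i\le2^{i-j+1}A_j$, so $h_i\ge2^{(i-j-1)/2}h_j$. With $\gamma=5/(4\sqrt2)<1$, this gives $\lambda_i\le\sqrt2\,\gamma^{i-j}h_ib_j$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_{i=0}^k\sqrt{\lambda_i}\Big)^2\le\sqrt2\,H\sum_{i=0}^k\gamma^{i-j(i)}b_{j(i)}\le\frac{99\sqrt2}{1-\gamma}H^2\le1250H^2 .\qquad\square$$

From now on, $C$ denotes an absolute constant that may change between occurrences.

**Corollary 3.1** *If $L_j\le\bar L$ for every limited $j\le k$, then*

$$k\le C\Big(1+\sqrt{\bar LA_k}+\log\frac{A_k}{a_0}\Big).$$

*Proof* Take $\lambda_i=\min\{(5/4)^ia_0,1/\bar L\}$ in Lemma 3.3. At most $\sqrt{5000\bar LA_k}$ indices have $\lambda_i=1/\bar L$. Every other index satisfies $(5/4)^ia_0\le5000A_k$. □

We also use a standard fact. If $\nabla f$ is $L$-Lipschitz on an open convex set containing $y$ and $y'$, then

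$$\|\nabla f(y)-\nabla f(y')\|^2\le L\langle\nabla f(y)-\nabla f(y'),y-y'\rangle.\tag{17}$$

Indeed, for twice continuously differentiable $f$ the gradient difference equals $Q(y-y')$ with $0\preceq Q\preceq LI$. The general case follows by mollification.

**Theorem 3.2** *Suppose that $\nabla f$ is locally Lipschitz, and run Algorithm 2 with $\varepsilon=0$. Let $x^*\in X^*$ and assume, to exclude a trivial case, that $R=R(x^*)>0$.*

*(a) All $x_k,y_k,z_k$ lie in the open ball of radius $3R$ about $x^*$.*

*(b) Define $\lambda_0=a_0$ and $\lambda_i=\min\{\frac54\lambda_{i-1},1/L_i\}$. Then for every $k$,*

$$F(x_k)-F^*\le\frac{2R^2}{A_k}\le\frac{10^4R^2}{\big(\sum_{i=0}^k\sqrt{\lambda_i}\big)^2}.$$

*(c) Let $L>0$ be a Lipschitz constant of $\nabla f$ on the ball in (a), and let $k_0=\lceil\log^+_{5/4}(1/(a_0L))\rceil$. Then*

$$F(x_k)-F^*\le\frac{10^4LR^2}{(k+1-k_0)^2}\qquad(k\ge k_0).$$

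*(d) The sequence $\{x_k\}$ converges to a minimizer of $F$.*

*Proof* (a) We have $z_{k+1}=w_{k+1}+\frac34e_k$. By (13) and the Cauchy–Schwarz inequality,

$$\|z_{k+1}-x^*\|^2\le\big(\tfrac12+\tfrac{27}{10}\big)\,2R^2<9R^2 .$$

The points $x_k$ and $y_k$ are convex combinations of $z_0,\dots,z_k$.

(b) Combine (13) with Lemma 3.3.

(c) By (a) and (17), $L_i\le L$. Hence $\lambda_i\ge\min\{(5/4)^ia_0,1/L\}$, which equals $1/L$ for $i\ge k_0$.

(d) We compare the energies at two minimizers, as in [7, 8]. For each $x\in X^*$, the sequence $V_k(x)$ is nonnegative. So (12) shows that it converges, and that $a_kD(x,y_k)\to0$ and $e_k\to0$. For $x,x'\in X^*$,

$$V_k(x)-V_k(x')=2\|w_{k+1}-x\|^2-2\|w_{k+1}-x'\|^2+o(1).$$

Therefore $\langle w_k,x-x'\rangle$ converges, and so does $\langle z_k,x-x'\rangle$. Since $x_k=\sum_{i=0}^ka_iz_i/A_k$ and $A_k\to\infty$, the sequence $\langle x_k,x-x'\rangle$ converges too.

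By (a), (c) and lower semi-continuity, $\{x_k\}$ is bounded and its cluster points lie in $X^*$. If $x$ and $x'$ are two of them, then $\langle x,x-x'\rangle=\langle x',x-x'\rangle$, so $x=x'$. □

**Remark 3.1** The recursion in (b) is a non-monotone stepsize rule with the constant control sequence $E_k\equiv\frac14$, a choice that Theorem 2.1(b) rules out for Algorithm 1. It forgets past curvature quickly: if $L_i\le L'<L$ from some index on, then $\lambda_i\ge1/L'$ after a further $O(1+\log(L/L'))$ iterations beyond that index and $k_0$. The term $a_0^2\|\psi_0\|^2$ in $R^2$ can be made negligible by taking $a_0$ small, at the logarithmic cost $k_0$.

### 3.3 Convergence results for Hölder continuous gradients

The next bound has the optimal order [19] for every exponent, up to the additive logarithm. Neither the exponent nor the constant is an input of the algorithm.

**Theorem 3.3** *Suppose that $\|\nabla f(x)-\nabla f(y)\|\le M_\nu\|x-y\|^\nu$ for all $x\neq y$, where $\nu\in[0,1]$ and $M_\nu>0$. Run Algorithm 2 with $\varepsilon>0$, and let $R=R(x^*)$ for some $x^*\in X^*$. Then $F(x_k)-F^*\le\varepsilon$ whenever*

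$$k\ge C\Big(1+\Big(\frac{M_\nu R^{1+\nu}}\varepsilon\Big)^{\frac2{1+3\nu}}+\log^+\frac{R^2}{\varepsilon a_0}\Big).$$

*Proof* Evaluate the nonnegative function $D(\cdot,y_{j-1})$ at distance $s$ from $y_j$ in the direction $-\Delta_j$. This gives

$$\langle\Delta_j,y_j-y_{j-1}\rangle\ge D(y_j,y_{j-1})\ge s\|\Delta_j\|-M_\nu s^{1+\nu}\qquad(s\ge0).$$

Put $\varepsilon_j=\varepsilon N_j/A_{j-1}$ and $\bar s=(\varepsilon_j/M_\nu)^{1/(1+\nu)}$. Then $M_\nu s^{1+\nu}\le\varepsilon_j(1+s^2/\bar s^2)$. Maximizing over $s$ yields

$$L_j\le\frac{4\varepsilon_j}{\bar s^2}=4M_\nu^{2/(1+\nu)}\varepsilon_j^{-p},\qquad p=\frac{1-\nu}{1+\nu}.$$

Let $\bar A=4R^2/\varepsilon$, and suppose that $A_{k-1}<\bar A$. For a limited $j\le k$, put $X=\bar AL_j$. From $a_j<N_j$ and (7) we get $N_j/A_{j-1}\ge(14X)^{-1/2}$. Hence

$$X\le60\Big(\frac{M_\nu R^{1+\nu}}\varepsilon\Big)^{\frac2{1+\nu}}X^{p/2},\qquad\text{so}\qquad\sqrt X\le60\Big(\frac{M_\nu R^{1+\nu}}\varepsilon\Big)^{\frac2{1+3\nu}}.$$

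Since $A_k\le3\bar A$, Corollary 3.1 bounds $k$ by the expression in the statement. For all larger $k$ we have $A_k\ge\bar A$, and (13) gives $F(x_k)-F^*\le\frac34\varepsilon$. □

## 4 Restart algorithm under the error bound condition

In this section $\nabla f$ is $L$-Lipschitz, and $\bar x_0\in\operatorname{dom}g$ is the starting point.

**Assumption 4.1** (Quadratic growth) There is $\mu>0$ such that $F(x)-F^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ whenever $F(x)\le F(\bar x_0)$.

This follows from the error bound condition [13, Assumption 3.1]. That condition bounds $\operatorname{dist}(x,X^*)$ by a multiple of $\|p_{g/L}(x)-x\|$ when this residual is small and $x$ lies in a given sublevel set. Since $\frac L2\|p_{g/L}(x)-x\|^2\le F(x)-F^*$, it gives quadratic growth where $F(x)-F^*$ is small. Convexity along the segment from $x$ to its projection on $X^*$ extends the growth to the whole sublevel set.

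We lengthen the runs whenever progress is too slow, a familiar device in adaptive restarting [1]. Each run starts from one tested proximal gradient step, which absorbs the term $a_0^2\|\psi_0\|^2$. This test also uses only gradients.

> **Algorithm 3** APG_GNMS_restart
>
> **Step 0.** Take $\eta_0>0$. Set $\eta=T=\eta_0$ and $r_{-1}=+\infty$.
>
> **Stage j** ($j\ge0$).
>
> (1) Compute $p=p_{\eta g}(\bar x_j)$ and $\Delta=\nabla f(p)-\nabla f(\bar x_j)$. If $4\eta\|\Delta\|^2>\langle\Delta,p-\bar x_j\rangle$, halve $\eta$ and repeat (1).
>
> (2) Run Algorithm 2 with $x_0=p$, $a_0=\eta$ and $\varepsilon=0$, up to the first $k\ge0$ with $A_k\ge T$. Set $\bar x_{j+1}=x_k$ and $r_j=\max\{\|x_k-\bar x_j\|,\|w_{k+1}-\bar x_j\|\}$.
>
> (3) If $r_j>r_{j-1}/2$, multiply $T$ by 4.

By (17), $\eta\ge\min\{\eta_0,1/(8L)\}$ throughout. So $\eta$ is halved at most $\log_2^+(8\eta_0L)$ times over all stages. Let $T_j$ be the value of $T$ used in stage $j$, and let $d_j=\operatorname{dist}(\bar x_j,X^*)$.

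**Lemma 4.1** *For every $j$ we have $F(\bar x_{j+1})\le F(\bar x_j)$, $r_j\le4d_j$ and*

$$T_j\big(F(\bar x_{j+1})-F^*\big)\le\min\{2d_j^2,4d_jr_j\}.$$

*Proof* Write $\bar x=\bar x_j$. The accepted test implies $D(p,\bar x)\le\langle\Delta,p-\bar x\rangle\le\|p-\bar x\|^2/(4\eta)$. So (1) gives, for every $x\in\operatorname{dom}g$,

$$2\eta(F(p)-F(x))+\|p-x\|^2+\tfrac12\|p-\bar x\|^2\le\|\bar x-x\|^2.\tag{18}$$

The vector $\psi_0=(\bar x-p)/\eta+\Delta$ lies in $\partial F(p)$, and the test also gives $\eta\|\psi_0\|\le\|p-\bar x\|$.

Apply (13) with $x=p$, and then (18) with $x=\bar x$. This gives

$$F(\bar x_{j+1})\le F(p)+\frac{\|p-\bar x\|^2}{2\eta}\le F(\bar x).$$

Now let $x^*$ be the projection of $\bar x$ on $X^*$. By (18), $R(x^*)\le d_j$. Theorem 3.2(a) and (13) then give $r_j\le4d_j$ and

$$T_j\big(F(\bar x_{j+1})-F^*\big)\le2d_j^2-2\|w_{k+1}-x^*\|^2 .$$

The right side is at most $2d_j^2$. It is also at most $4d_jr_j$, because $\|w_{k+1}-x^*\|\ge d_j-r_j$. □

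**Theorem 4.1** *Suppose that $\nabla f$ is $L$-Lipschitz and that Assumption 4.1 holds with $\mu\le1/\eta_0$, which can always be arranged by decreasing $\mu$. Put $G=F(\bar x_0)-F^*$ and $m=1+\log^+(1/(\eta_0L))$. For every $\tau>0$, Algorithm 3 reaches $F(\bar x_j)-F^*\le\tau$ within*

$$C\Big(\sqrt{L/\mu}+m^3\Big)\log\Big(2+\frac G\tau\Big)$$

*gradient and proximal evaluations.*

*Proof* By Lemma 4.1 and quadratic growth, $d_j^2\le2G/\mu$ and $d_{j+1}^2\le4d_j^2/(\mu T_j)$.

Suppose that $\mu T_{j-1}\ge324$. Then $d_j\le d_{j-1}/9$, so

$$r_{j-1}\ge d_{j-1}-d_j\ge8d_j\ge2r_j,$$

and stage $j$ does not increase $T$. Hence $T\le5184/\mu$ at all times.

Put $\kappa=L/\mu$, and label each value of $T$ by $i=\lfloor\log_4(5184/(\mu T))\rfloor$. The labels are distinct and lie in $[0,I]$, where $I\le C(m+\log(2+\kappa))$.

Consider the stages that use one value $T$, and let $j_0$ be the first of them. Every such stage $j$, except possibly the last, satisfies $r_j\le2^{-(j-j_0)}r_{j_0}$. Lemma 4.1 then gives

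$$F(\bar x_{j+1})-F^*\le\frac{32G}{\mu T}\,2^{-(j-j_0)}.$$

So at most $C(\log(2+G/\tau)+i)$ of these stages occur before the accuracy $\tau$ is reached.

Each run ends with $A_k\le3T$, and $T/\eta\le8LT\max\{1,1/(\eta_0L)\}$. By Corollary 3.1, a stage therefore costs at most

$$C\big(m+\sqrt{LT}\big)\le C\big(m+2^{-i}\sqrt\kappa\big)$$

evaluations, apart from the halvings. Summing over $i$ gives the bound

$$C\big(\sqrt\kappa+m(I+1)^2\big)\log(2+G/\tau),$$

and $m(I+1)^2\le C(m^3+\sqrt\kappa)$. The halvings add at most $\log_2^+(8\kappa)$ evaluations of each kind. □

## 5 Conclusion

For FISTA with NMS and a prescribed bounded control sequence, a uniform $O(1/k^2)$ bound requires a summable control series, and its constant is quasi-polynomial in the largest permitted stepsize. This is a limitation of that algorithm, not of explicit gradient-only stepsizes. Algorithm 2 chooses its weight after the gradient is known and adds a signed gradient correction. Under local Lipschitz continuity of the gradient, it obtains a guarantee of the same form as non-monotone backtracking, with no function values and no rejected steps.

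The results have three limitations. First, the orders of complexity are already attainable by backtracking, and the contribution is to attain them with an explicit gradient-only rule. Second, the constants are not optimized and are much larger than those in [12, 20, 21]; we make no claim about numerical performance. Third, $L_k$ involves the full norm of $\Delta_k$, so it can exceed the curvature along sparse directions that NMS measures. Whether an explicit rule can achieve Theorem 3.2 in terms of that smaller curvature remains open.
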